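# A Short Proof of a Corrected Max-Min Theorem for Exponential Family PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo and Schuurmans stated that regularized exponential family principal component analysis (PCA) is equivalent to a concave maximization with an inner eigenvector problem. We show that this statement is false, already for a 2 × 2 Gaussian instance, so it cannot be proved at full strength. We then prove it on exactly the instances where it is true: those where the optimal residual has no tie between nonzero singular values at the rank cutoff. Sufficiency of this condition is known from work on low-rank convex envelopes. Our proof of it consists of one identity and one first-order optimality argument, and uses no minimax or duality theorem. We also prove that the condition is necessary. Finally, whenever the rank constraint lowers the attainable likelihood, the equivalence fails for all sufficiently weak regularization.**

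## I. Introduction

Classical PCA is a non-convex problem that can be solved globally by one eigenvector computation. This convenience is tied to the squared loss, and hence to a Gaussian model of the data. Exponential family PCA [1] accommodates binary, count and nonnegative data by changing the loss, but it is usually trained by local search.

Guo and Schuurmans [2, Theorem 1] proposed a way around local search. They stated that, with a quadratic regularizer, the training problem is equivalent to a max-min problem whose outer part is concave and whose inner part is solved by eigenvectors. Their derivation uses five lemmas, a semidefinite relaxation and two applications of a minimax theorem. Unfortunately, its last step is invalid, and so is the theorem. We have not found a published refutation.

Later work on rank constraints does contain valid relatives of the statement. The closest is that of Grussler, Rantzer and Giselsson [3, Propositions 2 and 3]. For a general convex loss, they identify the same dual with a convex relaxation, observe that a duality gap can occur, and prove exactness under the spectral condition used below. Their development relies on a convex envelope computation, Fenchel duality, and the subdifferential of a truncated Frobenius norm. The relaxed regularizer is the square of the spectral $k$-support norm [4]. Dual certificates of exactness appear in [5] for matrices and in [6] for sparse vectors, and relaxations of projection matrices are studied in [7].

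In this paper we determine exactly when the theorem of [2] holds, by an argument that needs none of these tools. We write the difference between the two objectives as a sum of three nonnegative terms, and observe that all three vanish at a minimizer of a relaxed factorization. Splitting a duality gap into nonnegative terms is a standard device, and the relaxed constraint set is the one used in [2]. Parts (a) and (b) of our theorem, and sufficiency in part (c), are in substance known from [3], [5]. Our contribution is the short proof, necessity in part (c), and the counterexamples.

Section II states the claim and refutes it. Section III proves the corrected theorem for regular families, and Section IV removes the regularity assumption. Section V examines how badly and how often the original claim fails, and Section VI concludes.

## II. Preliminaries

Fix a $t\times n$ data matrix $X$, a dimension $1\le k\le t$ and a regularization parameter $\beta>0$. We write $\langle B,C\rangle=\operatorname{tr}(BC^\top)$, and $\|\cdot\|$ for the Frobenius norm.

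### A. Exponential Family PCA

A nonzero base measure $\mu$ on $\mathbb R^n$ defines the log normalizer

$$A(\theta)=\log\int \exp(\theta\mathbf x)\,d\mu(\mathbf x) \tag{1}$$

on row vectors $\theta$. We assume that $A$ is finite somewhere and that the rows of $X$ lie in the support of $\mu$. The function $A$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma.

The family is *regular* if $\{A<\infty\}$ is open, in which case $A$ is differentiable there [8, Theorem 2.2]. The Gaussian, Bernoulli, multinomial, Poisson and exponential models are regular, as is the empirical model of [2, Section IV].

For matrices, let $A(\Theta)=\sum_iA(\Theta_{i:})$ and

$$A^*(U)=\sup_\Theta\ \langle\Theta,U\rangle-A(\Theta)=\sum_iA^*(U_{i:}).$$

By this definition, $A(\Theta)+A^*(U)\ge\langle\Theta,U\rangle$, with equality exactly when $U$ is a subgradient of $A$ at $\Theta$, written $U\in\partial A(\Theta)$.

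Put $L(\Theta)=A(\Theta)-\langle\Theta,X\rangle$ and $f(Z,W)=L(ZW)+\frac\beta2\|W\|^2$. With $Z$ of size $t\times k$, the two problems and the recovery formula of [2, (11)–(13)] are

$$P=\min_{Z:Z^\top Z=I}\ \min_W\ f(Z,W), \tag{2}$$

$$D=\max_U\ \min_{Z:Z^\top Z=I}\ -A^*(U)-\frac1{2\beta}\|Z^\top(X-U)\|^2, \tag{3}$$

$$W=\frac1\beta Z^\top(X-U). \tag{4}$$

We have dropped an additive constant common to both problems.

Call $(Z,W)$ *recovered from* $U$ if $Z$ solves the inner problem of (3) at $U$ and $W$ is given by (4). For a maximizer $U$ of (3), call the problems *equivalent at* $U$ if $P=D$ and the solutions of (2) are exactly the pairs recovered from $U$. The claim of [2] is that the problems are always equivalent. Our counterexamples also exclude weaker readings that ask only for equal values or only for a common optimal $Z$.

### B. Eigenvector Properties

Let $\mathcal F=\{M\in\mathbb R^{t\times t}:0\preceq M\preceq I,\ \operatorname{tr}M=k\}$. Given a $t\times n$ matrix $R$, let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $RR^\top$, with orthonormal eigenvectors $q_j$. Set $\lambda_{t+1}=0$ and $s(R)=\lambda_1+\dots+\lambda_k$.

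We need Ky Fan's maximum principle [9], [10], and recall its proof. For $M\in\mathcal F$, the numbers $m_j=q_j^\top Mq_j$ lie in $[0,1]$ and sum to $k$. Hence

$$s(R)-\langle M,RR^\top\rangle=\sum_{j\le k}(\lambda_j-\lambda_k)(1-m_j)+\sum_{j>k}(\lambda_k-\lambda_j)m_j\ \ge\ 0. \tag{5}$$

Equality holds for $M=ZZ^\top$ with $Z=[q_1,\dots,q_k]$. Since $\langle ZZ^\top,RR^\top\rangle=\|Z^\top R\|^2$, the inner minimum in (3) is

$$d(U)=-A^*(U)-\frac1{2\beta}s(X-U).$$

The spectral condition of interest is

$$\lambda_k>\lambda_{k+1}\quad\text{or}\quad\lambda_k=0. \tag{6}$$

Under (6), every $M$ that gives equality in (5) satisfies

$$MR=\sum_{j\le k}q_jq_j^\top R. \tag{7}$$

Indeed, in the first case (5) forces $m_j=0$ for $j>k$, hence $m_j=1$ for $j\le k$. In the second it forces $m_j=1$ whenever $\lambda_j>0$, while $q_j^\top R=0$ for all other $j$. Because $0\preceq M\preceq I$, we have $Mq_j=m_jq_j$ whenever $m_j\in\{0,1\}$. Applying $M$ to $R=\sum_jq_jq_j^\top R$ gives (7).

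### C. A Gaussian Counterexample

Take $A(\theta)=\frac12\|\theta\|^2$, $X=3I_2$ and $k=\beta=1$. For every unit vector $Z$ we have $f(Z,W)=\|W\|^2-3\langle W,Z^\top\rangle$, so $P=-9/4$. On the other hand, $s(R)\ge\frac12\|R\|^2$ here, so

$$d(U)\le-\tfrac12\|U\|^2-\tfrac14\|3I-U\|^2=-3-\tfrac34\|U-I\|^2,$$

with equality at $U=I$. Thus $D=-3<P$. Moreover, every pair recovered from the unique maximizer $U=I$ has $W=2Z^\top$ and $f(Z,W)=-2>P$. The values differ, and no recovered pair is optimal.

The faulty step is [2, Lemma 5]. It assumes that an inner minimizer at an optimal $U$ also solves the relaxed problem with minimization and maximization interchanged. The minimax theorem gives no such guarantee when the inner minimizer is not unique.

## III. Exact Global Optimization

Call a matrix $Z$ with $t$ rows, and any number of columns, *admissible* if $ZZ^\top\in\mathcal F$. Every $Z$ feasible in (2) is admissible, and remains so when padded with zero columns.

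**Theorem 1:** The optima in (2) and (3) are attained. Let $U$ be any maximizer of (3), and let $R=X-U$.

(a) Problem (3) always computes the value of a relaxation:

$$D=\min_{Z\in\mathbb R^{t\times t}\ \text{admissible}}\ \min_W\ f(Z,W)\ \le\ P. \tag{8}$$

(b) $P=D$ if and only if some pair recovered from $U$ satisfies $U\in\partial A(ZW)$. In that case, the recovered pairs with this property are exactly the solutions of (2).

(c) Problems (2) and (3) are equivalent at $U$ if and only if $R$ satisfies (6).

We first check that the minima exist. A proper convex function has an affine minorant [11, Corollary 12.1.2], and $\|ZW\|\le\|W\|$ for admissible $Z$. Hence there is a constant $c$ such that

$$f(Z,W)\ge\tfrac\beta2\|W\|^2-c(1+\|W\|) \tag{9}$$

for all admissible $Z$. In (2) and (8), $Z$ ranges over a compact set and $f$ is lower semicontinuous, so both minima are attained. They are finite, because a matrix whose rows all equal one point of $\{A<\infty\}$ has rank at most one.

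The rest of the proof rests on two lemmas.

**Lemma 1:** For admissible $Z$, any $W$ and $U$, and $R=X-U$,

$$\begin{aligned}f(Z,W)-d(U)={}&\Big[A(ZW)+A^*(U)-\langle ZW,U\rangle\Big]\\&+\frac\beta2\Big\|W-\frac1\beta Z^\top R\Big\|^2+\frac1{2\beta}\Big[s(R)-\|Z^\top R\|^2\Big],\end{aligned} \tag{10}$$

and each of the three terms is nonnegative.

*Proof:* Expand the square and use $X=U+R$. The first term is nonnegative by the definition of $A^*$, and the third by (5). ■

**Lemma 2:** There are an admissible $t\times t$ matrix $\bar Z$ and matrices $\bar W,\bar U$ such that $f(\bar Z,\bar W)=d(\bar U)$.

*Proof:* Suppose that $A$ has an open domain and is differentiable there; Section IV treats the remaining case. Let $(\bar Z,\bar W)$ attain the minimum in (8), and set

$$\bar U=\nabla A(\bar Z\bar W),\qquad R=X-\bar U,\qquad M=\bar Z\bar Z^\top.$$

The first term of (10) vanishes by the choice of $\bar U$. Since $\nabla L(\bar Z\bar W)=-R$, stationarity in $W$ gives $\bar W=\bar Z^\top R/\beta$, so the second term vanishes too.

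For the third term, hold $R$ fixed and define, for $N\in\mathcal F$,

$$\varphi(N)=f\big(N^{1/2},N^{1/2}R/\beta\big)=L(NR/\beta)+\frac1{2\beta}\langle N,RR^\top\rangle.$$

Each $N^{1/2}$ is admissible, and the last expression shows that $\varphi(M)=f(\bar Z,\bar W)$. Thus $M$ minimizes $\varphi$ over the convex set $\mathcal F$. Differentiating at $M$ in the direction $N-M$ gives

$$0\le-\frac1\beta\langle N-M,RR^\top\rangle+\frac1{2\beta}\langle N-M,RR^\top\rangle.$$

That is, $\langle M,RR^\top\rangle\ge\langle N,RR^\top\rangle$ for all $N\in\mathcal F$. Hence $\|\bar Z^\top R\|^2=s(R)$. ■

*Proof of Theorem 1:* (a) By Lemma 1, every value of $d$ is at most every admissible value of $f$. By Lemma 2, two such values coincide. Therefore $\bar U$ maximizes $d$, and (8) holds.

(b) A feasible pair of (2) has $f(Z,W)\ge d(U)=D$, with equality exactly when all three terms of (10) vanish. The last two vanish exactly when the pair is recovered from $U$, and the first exactly when $U\in\partial A(ZW)$. Since $P$ is attained, (b) follows.

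(c) Suppose (6) holds. As $f(\bar Z,\bar W)=D=d(U)$, all three terms of (10) vanish at $(\bar Z,\bar W,U)$. For any recovered pair $(Z,W)$, both $ZZ^\top$ and $\bar Z\bar Z^\top$ give equality in (5). So by (7),

$$ZW=ZZ^\top R/\beta=\bar Z\bar Z^\top R/\beta=\bar Z\bar W.$$

Hence $U\in\partial A(ZW)$ for every recovered pair, and (b) gives equivalence.

Conversely, suppose that equivalence holds but $\lambda_k=\lambda_{k+1}>0$. The matrices $[q_1,\dots,q_k]$ and $[q_1,\dots,q_{k-1},q_{k+1}]$ yield two recovered pairs, whose products differ by

$$(q_kq_k^\top-q_{k+1}q_{k+1}^\top)R/\beta\ne0.$$

Choose corresponding rows $\theta\neq\theta'$ of these products. Their difference $v=\theta-\theta'$ lies in the row space of $R$. By (b), $A$ has a common subgradient at $\theta$ and $\theta'$, so

$$A\big(\tfrac12(\theta+\theta')\big)=\tfrac12A(\theta)+\tfrac12A(\theta').$$

For strictly convex $A$ this is already a contradiction. In general, it is the equality case of the Cauchy–Schwarz inequality for $e^{\theta\mathbf x/2}$ and $e^{\theta'\mathbf x/2}$ in $L^2(\mu)$. Hence $v\mathbf x$ equals a constant $a$ almost everywhere, and so on the support of $\mu$. This gives $Xv^\top=a\mathbf 1$.

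It also gives $A(\theta+\tau v)=A(\theta)+\tau a$ for all real $\tau$, so $A^*(u)=\infty$ unless $uv^\top=a$. Since $A^*(U)$ is finite, $Uv^\top=a\mathbf 1$. Thus $Rv^\top=0$, which is impossible for a nonzero $v$ in the row space of $R$. ■

### A. Algorithm

The procedure of [2] maximizes $d$ and returns a recovered pair. By Theorem 1, one additional eigenvalue decides whether this is correct for every choice of eigenvectors.

Lemma 1 also supplies a test that does not require an exact maximizer. For any $U$ and any pair recovered from it,

$$0\le f(Z,W)-P\le A(ZW)+A^*(U)-\langle ZW,U\rangle.$$

## IV. Smooth Approximation

We now prove Lemma 2 for every proper, lower semicontinuous, convex $A$. This completes the proof of Theorem 1 for non-regular families. It also shows that everything except necessity in part (c) holds for general convex losses of this kind.

For $\delta>0$, the Moreau envelope

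$$A_\delta(\Theta)=\min_Y\ A(Y)+\frac1{2\delta}\|\Theta-Y\|^2$$

is finite, convex and differentiable, and increases pointwise to $A$ as $\delta\downarrow0$ [12, Theorems 1.25 and 2.26]. Define $f_\delta$ and $d_\delta$ using $A_\delta$ in place of $A$. The differentiable case of Lemma 2 provides triples with $f_\delta(Z_\delta,W_\delta)=d_\delta(U_\delta)$. Since $A_\delta\le A$, we have $d_\delta\le d$. So for $0<\delta\le\eta\le1$,

$$f_1(Z_\delta,W_\delta)\le f_\eta(Z_\delta,W_\delta)\le d(U_\delta)\le P, \tag{11}$$

where the last inequality is Lemma 1.

By (11) and the bound (9) for $f_1$, the $W_\delta$ are bounded and the values $d(U_\delta)$ are bounded below. The $U_\delta$ are then bounded as well, because $A^*$ has an affine minorant and $s(R)\ge\|R\|^2/t$. Along some sequence $\delta\downarrow0$, the triples therefore converge to $(\bar Z,\bar W,\bar U)$ with $\bar Z$ admissible.

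As $f_\eta$ is continuous and $d$ is upper semicontinuous, (11) yields $f_\eta(\bar Z,\bar W)\le d(\bar U)$. Letting $\eta\downarrow0$ gives $f(\bar Z,\bar W)\le d(\bar U)$, and Lemma 1 gives equality. ■

## V. Examples and Consequences

### A. The Embedding Can Be Wrong

One might hope that a suitable rule for breaking ties would at least recover the optimal $Z$. No rule can. Take $k=\beta=1$ and the Gaussian model $A(\theta)=\frac12\theta\Sigma\theta^\top$, with

$$\Sigma=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad X=\begin{pmatrix}3&0&1\\0&3&0\\0&0&1\end{pmatrix}.$$

Let $E=\operatorname{diag}(1,1,0)$, $\bar Z=E/\sqrt2$, $\bar W=\sqrt2E$ and $U=E\Sigma$. Then $R=\operatorname{diag}(2,2,1)$, and all three terms of (10) vanish. So $U$ maximizes $d$. It is the only maximizer, since by (10) any maximizer must equal $\nabla A(\bar Z\bar W)$. The inner minimizers at $U$ are the unit vectors whose third coordinate is zero.

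Eliminating $W$ from (2), however, leaves the objective $-\frac12Z^\top KZ$, where

$$K=X(\Sigma+I)^{-1}X^\top=\frac1{10}\begin{pmatrix}46&0&-2\\0&45&0\\-2&0&4\end{pmatrix}.$$

The largest eigenvalue of $K$ is at least $4.6$, so any leading eigenvector has second coordinate zero. Its third coordinate is then nonzero, because $(1,0,0)^\top$ is not an eigenvector. Hence (2) and (3) have no optimal $Z$ in common.

Centering the data does not help. Let $Q$ be a $4\times3$ matrix with orthonormal columns orthogonal to $\mathbf 1$. Replacing $X,\bar Z,U$ by $QX,Q\bar Z,QU$ gives the same conclusion for centered data.

### B. Weak Regularization

In [2], small $\beta$ is suggested as a way to approximate the unregularized problem. In that limit, the value of (3) loses the rank constraint altogether.

**Proposition 1:** As $\beta\downarrow0$,

$$P\to\inf_{\operatorname{rank}\Theta\le k}L(\Theta)\qquad\text{and}\qquad D\to\inf_\Theta L(\Theta).$$

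If these infima differ, then $D<P$ for all sufficiently small $\beta$.

*Proof:* The first limit holds because $P$ is the minimum of $L(\Theta)+\frac\beta2\|\Theta\|^2$ over matrices of rank at most $k$. For the second, take $Z=\sqrt{k/t}\,I$ and $W=\sqrt{t/k}\,\Theta$ in (8). This gives $\inf L\le D\le L(\Theta)+\frac{\beta t}{2k}\|\Theta\|^2$ for every $\Theta$. ■

For example, take the Bernoulli model $A(\theta)=\sum_j\log(1+e^{\theta_j})$, with $k=1$ and $X=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Here $\inf L=0$. But $L(\Theta)<\log2$ requires the sign pattern $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$, which forces $\det\Theta<0$. Thus $P\ge\log2$ for every $\beta$, while $D\to0$.

### C. Strong Regularization

For large $\beta$, equivalence can often be certified from the data alone. Write $\sigma_j$ for the $j$th largest singular value, extended by zeros.

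**Proposition 2:** Suppose $A$ is finite everywhere and $\nabla A$ is $\ell$-Lipschitz (for the Bernoulli model, $\ell=1/4$). Let $C=X-\nabla A(0)$. Then (2) and (3) are equivalent whenever

$$\beta\,\big(\sigma_k(C)-\sigma_{k+1}(C)\big)>2\ell\,\|C\|.$$

*Proof:* Let $\Theta=\bar Z\bar W$ be as in Lemma 2. By (10), the maximizer of $d$ is $\nabla A(\Theta)$, so $R=X-\nabla A(\Theta)$. Monotonicity of $\nabla A$ gives

$$\beta\|\Theta\|^2\le\beta\|\bar W\|^2=\langle\Theta,R\rangle\le\langle\Theta,C\rangle\le\|\Theta\|\,\|C\|.$$

Hence $\|R-C\|\le\ell\|\Theta\|\le\ell\|C\|/\beta$. Weyl's inequality $|\sigma_j(R)-\sigma_j(C)|\le\|R-C\|$ now gives $\sigma_k(R)>\sigma_{k+1}(R)$, and Theorem 1(c) applies. ■

## VI. Conclusion

The max-min formulation of exponential family PCA is a relaxation, and the unconditional equivalence stated in [2] does not hold. Equivalence holds precisely when the optimal residual has no tie between nonzero singular values at the cutoff. The identity (10), evaluated at a minimizer of the relaxed factorization, is enough to establish the positive part of this result. A natural next question is how well the relaxed solution can be rounded when a tie does occur.
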